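# The number of data points needed for safe control of polynomial systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many input-state data points are needed to guarantee safety of an unknown continuous-time polynomial system with $n\ge2$ states, when its drift is only known to have degree at most $D$. We fix the system, a compact safe set, an initial set that is the closure of its interior, and a compact class of polynomial controllers. Let $k$ be the least degree of an algebraic hypersurface that contains the boundary of a closed-loop invariant set lying between the initial set and the safe set. If $k$ is finite, we prove that the least number of freely placed, noise-free data points is $\binom{n+D}{n}-\binom{n+D-k}{n}$, up to an additive constant independent of $D$. The constant is zero for $k=2$ and cannot be dropped in general. The lower bound also holds with noise and assumes nothing about how safety is certified. Thus order $D^{n-1}$ data points suffice for safety, whereas convergence to a point needs order $D^n$. When a strict polynomial barrier exists, order $D^{n-1}$ is retained at a small noise level independent of $D$. For two platooning cars, the noise-free number is exactly $(D+1)^2$.

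## 1 Introduction

A safety specification asks less of a controller than stabilization does. The state has to remain in a region, and its motion inside the region is irrelevant. When the controller is designed from data, one may therefore hope that safety also asks less of the experiment.

Luppi, Bisoffi, De Persis and Tesi [12] design a polynomial controller together with a polynomial invariant set for an unknown polynomial system. They stress that invariance is weaker than stabilization, and they note that a dictionary containing all monomials up to some degree makes the design conservative. Their method encloses the systems consistent with the data in a bounded ellipsoid, which is possible only if the data matrix has full row rank. With the complete dictionary of degree $D$ in $n$ variables, this takes at least $\binom{n+D}{n}$ data points, as many as identifying the drift. We ask how many data points safety itself requires when, as in [12], the invariant set is not prescribed.

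Rank conditions on the sampled monomials are standard in data-driven stabilization [9] and safe control [15] of polynomial systems; see [16] for a recent survey on safety. For linear systems, invariance of a given set is treated in [3], and the theory of data informativity shows that stabilization can succeed without identification [19, 11]. In safe learning, [14] shows that a constraint needs to be accurate only on a critical set of state-action pairs. Polynomials vanishing on the data are used in [17] to represent the whole behavior of a system. To our knowledge, the least number of data points that guarantee safety of a polynomial system has not been determined.

Nagumo's theorem suggests sampling only the boundary of an invariant set. The difficulty is to prove that no experiment does substantially better. Data can guarantee safety even though the consistent systems share no invariant set (Remark 2), so a lower bound cannot start from a barrier certificate. We must instead construct, from any data set that is too small, a consistent polynomial system with an unsafe solution.

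Some of our tools are borrowed. Counting dimensions to find a polynomial that vanishes on given points is the first step of the polynomial method [10]. That points imposing few conditions force a common factor is a classical theme in the study of Hilbert functions [2]. Building invariant sets from the cells of a polynomial is an idea from discrete abstraction [18]. Our treatment of noise adapts an argument of Marzo and Ortega-Cerdà [13] for Fekete points on the sphere.

*Contribution.* We consider a fixed system with $n\ge2$, the complete dictionary, a compact safe set, an initial set that is the closure of its interior, and a compact class of polynomial controllers. Suppose that some algebraic hypersurface bounds a suitable invariant set, and let $k^\star$ be the least degree of such a hypersurface. Our main result, Theorem 2, shows that the least number of freely placed, noise-free data points is
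$$
\binom{n+D}{n}-\binom{n+D-k^\star}{n}+O(1)\;\sim\;k^\star\,\frac{D^{n-1}}{(n-1)!}\qquad (D\to\infty).
$$
The degree of a barrier is usually a parameter of the numerical method. Here it determines how much data any method needs. The formula is exact for $k^\star=2$. In contrast, convergence to a point needs full rank of the sampled monomials, and safety from randomly placed states needs almost as many data points (Theorem 1). If there is a strict barrier of degree $k$, as sought in [12], slightly more data points than the count for $k$ tolerate a noise level independent of $D$ (Theorem 3).

*Structure.* Section 2 lists the known results that we use. Section 3 states the problem and gives two basic lemmas. Section 4 contains the theorems, and Section 5 applies them to the platoon of [12].

*Notation.* $\Pi$ is the set of real polynomials on $\mathbb R^n$, and $\Pi_{\le D}$ is the subspace of those with degree at most $D$. We set $N(D):=\dim\Pi_{\le D}=\binom{n+D}{n}$, with $N(D):=0$ for $D<0$, and
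$$N_k(D):=N(D)-N(D-k).$$
This number is nondecreasing in $k$, and $N_k(D)\sim kD^{n-1}/(n-1)!$ for fixed $k\ge1$. We write $L_Fq:=\frac{\partial q}{\partial x}F$, also for vector-valued $q$. The Euclidean norm is $|\cdot|$ and the 1-norm is $|\cdot|_1$. The closed ball of radius $\rho$ about $0$ in $\mathbb R^{n-1}$ is $\mathbb B_\rho$, and "area" means $(n-1)$-dimensional Hausdorff measure.

## 2 Preliminaries

We first need two properties of real algebraic sets.

**Fact 1** ([5, 8]).

1. If a family of polynomials has no nonconstant common factor, its common real zeros form a finite union of smooth manifolds of dimension at most $n-2$. In particular, this holds for the singular set $\{q=0,\ \partial q/\partial x=0\}$ of a square-free $q$.
2. If $q\ne0$, the part of $\{q=0\}$ in a ball of radius $r$ has area at most $c_nr^{n-1}\deg q$, where $c_n$ depends only on $n$.

A set is *invariant* for a vector field if solutions starting in it remain in it for as long as they exist in forward time.

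**Fact 2** (Nagumo, see [4]). A closed set is invariant for a polynomial vector field if and only if the field belongs to the tangent cone of the set at every boundary point.

The last fact is needed only for noisy data.

**Fact 3** (Tangential Markov inequality [6], see also [1, Th. 9]). Let $h\in\Pi$ be such that $\mathcal M=\{h=0\}$ is compact and $\partial h/\partial x\ne0$ on $\mathcal M$. There is a constant $c_{\mathcal M}$ such that the gradient along $\mathcal M$ of every $p\in\Pi$ is bounded by $c_{\mathcal M}\deg p\,\max_{\mathcal M}|p|$.

## 3 Collecting data and guaranteeing safety

As in [12], we consider the system
$$
\dot x=f(x)+g(x)u=\mathsf AZ(x)+\mathsf BW(x)u,\qquad x\in\mathbb R^n,\ u\in\mathbb R^m, \tag{1}
$$
with unknown matrices $\mathsf A$ and $\mathsf B$. We assume $n\ge2$. The vector $Z$ lists all $N(D)$ monomials of degree at most $D$, including the constant, and $W$ is a known matrix of monomials. We keep $f$, $g$ and $W$ fixed and let $D$ vary, so $D$ measures how little is known about the drift.

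Controllers are taken from a nonempty compact set $\mathcal K$ of polynomial maps $\mathbb R^n\to\mathbb R^m$ of bounded degree. An example is the set of controllers of degree at most 4 whose norm is at most $u_{\rm M}$ on the safe set. We write $F_K:=f+gK$. Throughout, $D\ge D_0$, where $D_0$ is the largest of $2$, $\deg f$ and the degrees of $WK$ for $K\in\mathcal K$.

The data points $(x^j,u^j,\dot x^j)$, $j=0,\dots,T-1$, satisfy
$$
\dot x^j=f(x^j)+g(x^j)u^j+d^j,\qquad |d^j|^2\le\omega, \tag{2}
$$
for a known $\omega\ge0$. They are *noise-free* if $\omega=0$. The matrices $Z_0$, $V_0$ and $X_1$ have columns $Z(x^j)$, $W(x^j)u^j$ and $\dot x^j$, respectively. The set of *consistent* systems is
$$
\mathcal C:=\big\{[A\ B]:\ |\dot x^j-AZ(x^j)-BW(x^j)u^j|^2\le\omega\ \text{ for all }j\big\}.
$$

The specification consists of a compact safe set $\mathcal S$ and a nonempty initial set $\mathcal L\subseteq\mathcal S$ that is the closure of its interior. The set $\mathcal L$ plays the role of $\mathcal L_\theta$ in [12].

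**Definition 1** (Informative data). The data are *informative* if there is $K\in\mathcal K$ such that, for every $[A\ B]\in\mathcal C$, all solutions of $\dot x=AZ(x)+BW(x)K(x)$ that start in $\mathcal L$ remain in $\mathcal S$. We denote by $T^\star(D)$ the least size of an informative noise-free data set.

This is the notion of [19], applied to safety. Every sound design method needs informative data, whatever certificate it uses.

**Definition 2** (Barrier degree). The *barrier degree* $k^\star$ is the least degree of a nonzero $q\in\Pi$ for which there are $K\in\mathcal K$ and a closed set $\mathcal I$, invariant for $F_K$, with
$$
\mathcal L\subseteq\mathcal I\subseteq\mathcal S,\qquad \partial\mathcal I\subseteq\{q=0\}. \tag{3}
$$
If there is no such $q$, then $k^\star:=\infty$.

The barrier degree does not depend on $D$ or on the data. An invariant set $\{h\le0\}$ between $\mathcal L$ and $\mathcal S$, as in [12], gives $k^\star\le\deg h$. We always have $k^\star\ge2$, since a hyperplane cannot contain the boundary of a compact set with interior.

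**Lemma 1.** If $k^\star<\infty$, then $T^\star(D)\le N_{k^\star}(D)$.

*Proof.* Take $q$, $K$ and $\mathcal I$ as in Definition 2. The multiples of $q$ in $\Pi_{\le D}$ vanish on $\partial\mathcal I$, so the vectors $Z(x)$, $x\in\partial\mathcal I$, span a space of dimension at most $N_{k^\star}(D)$. Choose $x^j\in\partial\mathcal I$ such that the $Z(x^j)$ form a basis of this space, and let $u^j=K(x^j)$.

The closed-loop field of a consistent system has degree at most $D$ and equals $F_K$ at every $x^j$. Hence it equals $F_K$ on $\partial\mathcal I$, and $\mathcal I$ is invariant for it by Fact 2. $\square$

**Remark 1.** Our upper bounds assume that the states $x^j$ can be placed exactly where we wish. Our lower bounds hold for any experiment, including a single trajectory. The locations in Lemma 1 depend on the system, but a correct guess of $\deg f$ yields them from a number of preliminary noise-free samples that is independent of $D$. If the boundary samples then agree with the fitted model, safety is guaranteed whether or not the guess was correct.

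For the lower bounds we use the space
$$
\mathcal V:=\{p\in\Pi_{\le D}:\ p(x^j)=0\text{ for all }j\},
$$
which has codimension $\operatorname{rank}Z_0\le T$ in $\Pi_{\le D}$. For every $\Delta\in\mathcal V^n$, the system with drift $f+\Delta$ and input matrix $g$ is consistent, whatever $\omega$ and the $d^j$ are.

**Lemma 2.** If some $p\in\mathcal V$ is positive on a half-line $\{x_0+\tau e:\tau\ge0\}$ with $x_0\in\mathcal L$ and $e\neq0$, then the data are not informative.

*Proof.* The solution $\xi$ of $\xi'=p(\xi)e$ from $x_0$ is outside $\mathcal S$ at some time $\tau_1$. Fix $K\in\mathcal K$, and suppose that the solution of $\dot x=F_K(x)+\kappa p(x)e$ from $x_0$ remains in $\mathcal S$ for every $\kappa>0$. In the time $\tau=\kappa t$ it satisfies $x'=p(x)e+O(1/\kappa)$. By Grönwall's inequality it converges to $\xi$ on $[0,\tau_1]$ as $\kappa\to\infty$, which is a contradiction. $\square$

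## 4 Number of data points for safe control

We begin with three bounds that hold for every system.

**Theorem 1** (System-independent bounds). In the setting of Section 3, the following hold for every $\omega\ge0$.

1. Informative data satisfy $\operatorname{rank}Z_0\ge N_2(D)$. In particular, $T^\star(D)=N_2(D)$ if $k^\star=2$.
2. If $(x^0,\dots,x^{T-1})$ is drawn from a distribution with a density and $T<N(D)-D$, then almost surely the data are not informative.
3. If some $K\in\mathcal K$ makes all solutions from $\mathcal L$ converge to a given point $\bar x$ for all consistent systems, then $\operatorname{rank}Z_0=N(D)$.

*Proof.* 1. The polynomials $\phi_0(x_2,\dots,x_n)+x_1\phi_1(x_2,\dots,x_n)$ in $\Pi_{\le D}$ form a space of dimension $N_2(D)$. If $\operatorname{rank}Z_0<N_2(D)$, this space contains a nonzero $p\in\mathcal V$. Choose $x_0\in\mathcal L$ with $p(x_0)\ne0$, and change the sign of $p$ if needed so that $p(x_0)>0$. Since $p$ is affine in $x_1$, it is positive on one of the two half-lines from $x_0$ parallel to the first axis. Lemma 2 applies. The last claim follows from Lemma 1.

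2. Fix a line through a point of $\mathcal L$. The polynomials in $\Pi_{\le D}$ that vanish on it form a space of dimension $N(D)-D-1\ge T$. Evaluation at the $x^j$ maps this space onto $\mathbb R^T$ almost surely, because a $T\times T$ minor of the evaluation matrix is a nonzero polynomial in the $x^j$. Take $p_1$ in this space with $p_1(x^j)=1$ for all $j$, and apply Lemma 2 to $p=1-p_1$.

3. If $0\ne p\in\mathcal V$, choose $x_0\in\mathcal L\setminus\{\bar x\}$ with $p(x_0)\ne0$. The perturbation $\Delta=-F_K(x_0)\,p/p(x_0)$ makes $x_0$ an equilibrium. $\square$

For $k^\star>2$, straight lines no longer suffice. The data may determine the drift on a hypersurface of degree less than $k^\star$, and an unsafe solution must then cross it where the true system does. We will lead such a solution along a curved tube.

**Definition 3** (Tube). A *tube* is a compact set $\mathcal T$ together with a polynomial map $\Psi=(s,y):\mathbb R^n\to\mathbb R\times\mathbb R^{n-1}$ such that:

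- $\Psi$ is a diffeomorphism on a neighborhood of $\mathcal T$, and $\Psi(\mathcal T)=[0,1]\times\mathbb B_\rho$ for some $\rho>0$;
- $\mathcal T\cap\{s=0\}\subseteq\operatorname{int}\mathcal L$, and $\mathcal T\cap\{s=1\}$ is disjoint from $\mathcal S$.

Its *axis* is $\Gamma:=\mathcal T\cap\{y=0\}$. Its *axial field* $R$ is the first column of the adjugate of $\partial\Psi/\partial x$, with the sign for which $L_Rs>0$ on $\mathcal T$.

The axial field is polynomial, with $L_Ry=0$ and $\deg R\le(n-1)\deg\Psi$. The next lemma gives a tube that is almost parallel to the true dynamics wherever it meets a given hypersurface of low degree.

**Lemma 3.** Let $K\in\mathcal K$, let $q\ne0$ have degree less than $k^\star$, and let $b\ge1$ be an integer. There are a tube and $\delta>0$ such that
$$
|L_{F_K}y|<\delta\,L_{F_K}s\quad\text{on }\mathcal T\cap\{q=0\}, \tag{4}
$$
$$
\delta\cdot\operatorname{area}\Psi\big(\mathcal T\cap\{\tilde q=0\}\big)\le\tfrac13\operatorname{area}\mathbb B_\rho\quad\text{for all nonzero }\tilde q\in\Pi_{\le b}. \tag{5}
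$$

*Proof.* Call the connected components of $\{q\ne0\}$ cells. Draw an arrow from a cell $\mathcal O$ to a cell $\mathcal O'$ if there is a zero $z$ of $q$ such that the solution of $\dot x=F_K(x)$ through $z$ lies in $\mathcal O$ for small negative times and in $\mathcal O'$ for small positive times. Let $\mathcal U$ be the union of the cells that can be reached, by zero or more arrows, from cells meeting $\operatorname{int}\mathcal L$.

Along a solution starting in $\mathcal U$, the function $q$ is analytic in time and not identically zero. Its zeros are therefore isolated, and at all other times the solution lies in $\mathcal U$. By continuous dependence, $\overline{\mathcal U}$ is invariant. Moreover, $\mathcal L\subseteq\overline{\mathcal U}$ and $\partial\overline{\mathcal U}\subseteq\{q=0\}$. Since $\deg q<k^\star$, we have $\overline{\mathcal U}\not\subseteq\mathcal S$. As $\mathcal S$ is closed, also $\mathcal U\not\subseteq\mathcal S$.

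Take a shortest chain $\mathcal O_0\to\dots\to\mathcal O_r$ from a cell meeting $\operatorname{int}\mathcal L$ to a cell not contained in $\mathcal S$. Its cells are distinct. So are the points $z_1,\dots,z_r$ that define its arrows, because $z_i$ determines $\mathcal O_i$. Take short, disjoint orbit segments of $F_K$ through the $z_i$, and join them inside the successive cells, removing loops and rounding corners. This gives a smooth embedded arc from $\mathcal O_0\cap\operatorname{int}\mathcal L$ to $\mathcal O_r\setminus\mathcal S$. The arc meets $\{q=0\}$ only at the $z_i$, and near them it follows $F_K$.

By a partition of unity, the arc is an orbit segment of a smooth vector field $X$ that equals $F_K$ near the $z_i$. A thin flow box of $X$ around the arc is a compact set $\mathcal T_0$ with a smooth chart $\Psi_0=(s_0,y_0)$ onto $[-2\rho,1+2\rho]\times\mathbb B_{2\rho}$. In this chart the arc is $[0,1]\times\{0\}$, and $L_Xy_0=0$, $L_Xs_0>0$. For small $\rho$, the slice $s_0=0$ lies in $\operatorname{int}\mathcal L$, the slice $s_0=1$ misses $\mathcal S$, and $X=F_K$ at all zeros of $q$ in $\mathcal T_0$. Hence
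$$
L_{F_K}y_0=0,\qquad L_{F_K}s_0>0\qquad\text{on }\mathcal T_0\cap\{q=0\}. \tag{6}
$$

By Fact 1, the area of $\Psi(\mathcal T_0\cap\{\tilde q=0\})$ is bounded uniformly over nonzero $\tilde q\in\Pi_{\le b}$ and over maps $\Psi$ within $C^1$ distance 1 of $\Psi_0$. Fix $\delta>0$ such that $\delta$ times this bound is at most $\frac13\operatorname{area}\mathbb B_\rho$.

Now approximate $\Psi_0$ in $C^1(\mathcal T_0)$ by a polynomial map $\Psi$. If the approximation is close enough, $\Psi\circ\Psi_0^{-1}$ is a diffeomorphism onto a neighborhood of $[0,1]\times\mathbb B_\rho$, and $\mathcal T:=\mathcal T_0\cap\Psi^{-1}([0,1]\times\mathbb B_\rho)$ is a tube. It satisfies (5), and (4) follows from (6) by compactness. $\square$

A large perturbation along the axial field carries a solution through a tube even if it vanishes on some walls, provided that the remaining dynamics crosses those walls forward.

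**Lemma 4.** Consider a tube, a polynomial vector field $F$, and $p,q\in\Pi$ with $p\ge0$. Suppose that, in a neighborhood of $\Gamma$, $p>0$ wherever $q\ne0$. Suppose also that
$$
L_Fs>0,\qquad (L_Fq)(L_Rq)>0\qquad\text{at every zero of }q\text{ on }\Gamma. \tag{7}
$$
Then, for large $\kappa$, some solution of $\dot x=F(x)+\kappa p(x)R(x)$ starts in $\mathcal L$ and leaves $\mathcal S$.

*Proof.* We work in the coordinates $(s,y)$. By (7), $q$ has finitely many zeros $z_1,\dots,z_a$ on $\Gamma$. Let $\iota_i$ be the sign of $L_Rq(z_i)$. Choose disjoint closed intervals $J_i$ that are neighborhoods of $s(z_i)$ in $[0,1]$, and then $\varrho\in(0,\rho]$ and $\beta>0$, so small that the following hold on $Q:=[0,1]\times\mathbb B_\varrho$:

- on each box $J_i\times\mathbb B_\varrho$, we have $L_Fs>0$, $\iota_iL_Fq\ge\beta$ and $\iota_iL_Rq>0$;
- outside the boxes, $|q|\ge\beta$;
- $p>0$ wherever $q\ne0$.

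Fix $\sigma\in(0,\beta)$. For large $\kappa$, we have $\dot s\ge1/\sigma$ on the compact set $Q\cap\{|q|\ge\sigma\}$. We also have $\dot s>0$ on the boxes. Thus $s$ increases along the solution from $(0,0)$ until it leaves $Q$.

The solution spends time at most $\sigma$ in $\{|q|\ge\sigma\}$. It visits each box during a single time interval, on which $\iota_i\dot q\ge\beta$, so it spends time at most $2\sigma/\beta$ there with $|q|<\sigma$. It therefore leaves $Q$ within time $\sigma(1+2a/\beta)$.

On $Q$, the derivative $\dot y=L_Fy$ is bounded independently of $\kappa$. For small $\sigma$ the solution thus keeps $|y|<\varrho$ and leaves through $s=1$, which is outside $\mathcal S$. $\square$

We can now prove the main result.

**Theorem 2** (The barrier degree determines the number of data points). In the setting of Section 3, let $k$ be an integer with $1\le k\le k^\star$. There is a constant $C$, independent of $D$, $\omega$ and the data, such that all informative data satisfy
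$$
T\ge\operatorname{rank}Z_0\ge N_k(D)-C.
$$
Consequently, if $k^\star<\infty$, then
$$
N_{k^\star}(D)-C\le T^\star(D)\le N_{k^\star}(D)\qquad\text{for all }D\ge D_0. \tag{8}
$$
If $k^\star=\infty$, then $T^\star(D)/D^{n-1}\to\infty$.

*Proof.* By Lemma 1, only the first claim needs a proof.

*Step 1: constants.* Let $b:=3^nk$. For a fixed tube and $\delta$, condition (4) is open in $(q,K)$ and is unaffected by scaling $q$. Condition (5) does not involve $(q,K)$. The product of $\mathcal K$ and the unit sphere of $\Pi_{\le k-1}$ is compact. Lemma 3 therefore gives a finite list of tubes, each with its own $\delta$ satisfying (5), such that every pair $(q,K)$ with $0\neq q\in\Pi_{\le k-1}$ satisfies (4) for one of them. Let $c$ be an integer that bounds $1/\delta$ and $\deg\Psi$ for all tubes in the list.

Put $D':=\lfloor D/3\rfloor$. Since $N_b(D')/N_k(D)\to3$, all large $D$ satisfy
$$
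N_b(D')>N_k(D),\qquad 2D'+(n-1)c\le D. \tag{9}
$$
The remaining values of $D$ are absorbed by enlarging $C$. So assume (9), and suppose that
$$
\operatorname{rank}Z_0<N_k(D)-bc. \tag{10}
$$
Given any $K\in\mathcal K$, we construct a consistent system that is unsafe under $K$.

*Step 2: a nonnegative polynomial that vanishes on the data.* The space $\mathcal V':=\mathcal V\cap\Pi_{\le D'}$ has codimension at most $\operatorname{rank}Z_0<N_b(D')$ in $\Pi_{\le D'}$. Hence $\dim\mathcal V'>N(D'-b)$. It follows that $\mathcal V'\ne\{0\}$ and that the greatest common divisor $q_0$ of $\mathcal V'$ has degree less than $b$.

Let $q_1,\dots,q_l$, with $0\le l<b$, be the distinct irreducible factors of $q_0$, and let $q:=q_1\cdots q_l$. Let $p$ be the sum of the squares of a basis of $\mathcal V'$. Let $\mathcal Y$ be the union of the singular set of $q$ and the set of common zeros of the polynomials $v/q_0$, $v\in\mathcal V'$. By Fact 1, $\mathcal Y$ is a closed set of dimension at most $n-2$. Outside $\mathcal Y$, we have $p>0$ wherever $q\ne0$.

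*Step 3: the factors on which the drift is almost known.* Call $q_i$ *learned* if the multiples of $q_i$ in $\mathcal V$ form a subspace of codimension less than $c$ in $\mathcal V$. Let $\hat q$ be the product of the learned factors, with $\hat q=1$ if there are none. The multiples of $\hat q$ in $\mathcal V$ have codimension at most $bc$ in $\mathcal V$. Therefore $\dim\mathcal V\le N(D-\deg\hat q)+bc$, that is,
$$
\operatorname{rank}Z_0\ge N_{\deg\hat q}(D)-bc.
$$
By (10), $\deg\hat q<k$. Take a tube from the list that satisfies (4) for $(\hat q,K)$.

*Step 4: choice of the axis.* Consider the hypersurface $\mathcal Q:=\Psi\big((\mathcal T\cap\{q=0\})\setminus\mathcal Y\big)$, with unit normal $(\nu_s,\nu_y)$. The projection of $\mathcal Q$ to the $y$ coordinates has Jacobian $|\nu_s|$. Call the segments $[0,1]\times\{\bar y\}$ fibers. The area formula [8] and (5) give two estimates.

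- The $\bar y$ whose fiber meets $\mathcal Q$ at a point with $|\nu_s|\le\delta$ form a set of measure at most $\delta\operatorname{area}\mathcal Q\le\frac13\operatorname{area}\mathbb B_\rho$.
- The $\bar y$ whose fiber meets $\mathcal Q$ in more than $c$ points form a set of measure at most $c^{-1}\operatorname{area}\mathcal Q\le\frac13\operatorname{area}\mathbb B_\rho$.

The set $y(\mathcal Y)$ has measure zero. We can thus choose $\bar y\in\operatorname{int}\mathbb B_\rho$ outside these three sets. Its fiber, viewed in $\mathcal T$, misses $\mathcal Y$ and meets $\{q=0\}$ at points $z_1,\dots,z_a$, with $a\le c$ and $|\nu_s|>\delta$ at each of them.

Each $z_j$ is a regular zero of $q$, so it is a zero of exactly one factor. Number the points so that $z_1,\dots,z_{a_0}$ are those on learned factors. At these, (4) gives $L_{F_K}s>0$ and
$$
|\nu_y^\top L_{F_K}y|<\delta\,L_{F_K}s<|\nu_s|\,L_{F_K}s.
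$$
The normal components of $F_K$ and $R$ therefore both have the sign of $\nu_s$. Hence $F_K$ satisfies (7) at $z_1,\dots,z_{a_0}$.

Translate $y$ and reduce $\rho$ so that this fiber becomes the axis. Then shorten the tube slightly, by an increasing affine change of $s$, so that $q\ne0$ at the two ends of the axis. These changes preserve the signs in (7).

*Step 5: crossing the other factors.* Set $z_j':=z_j$ for $j\le a_0$. For $j=a_0+1,\dots,a$ in turn, we choose $w_j\in\mathcal V$ and a zero $z_j'$ of $q$, as close to $z_j$ as we wish, such that
$$
w_j(z_1')=\dots=w_j(z_{j-1}')=0,\qquad w_j(z_j')\ne0. \tag{11}
$$
To do so, let $q_i$ be the factor that vanishes at $z_j$. The elements of $\mathcal V$ that vanish at $z_1',\dots,z_{j-1}'$ form a subspace of codimension less than $c$. Since $q_i$ is not learned, one of them, $w_j$, is not a multiple of $q_i$. The set $\{q_i=0\}$ is a manifold of dimension $n-1$ near $z_j$, so by Fact 1 it has points arbitrarily near $z_j$ where $w_j\ne0$.

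We bend the axis through the new points by replacing $y$ with
$$
y':=y-\sum_{j=1}^a y(z_j')\,\ell_j,\qquad \ell_j(x):=\prod_{i\ne j}\frac{(x-z_i')^\top(z_j'-z_i')}{|z_j'-z_i'|^2}.
$$
Then $y'(z_j')=0$ and $\deg y'\le c$. Since $y(z_j)=0$, the coefficients of $y'$ tend to those of $y$ as the $z_j'$ tend to the $z_j$.

For $z_j'$ close enough to $z_j$, the map $(s,y')$ thus defines a tube of half the radius, whose axis is $C^1$-close to the old one. The new axis misses $\mathcal Y$. By transversality, it has exactly one zero of $q$ near each $z_j$ and no others, so its zeros are $z_1',\dots,z_a'$. From now on, $R$ denotes the axial field of the new tube. By continuity, $L_Rq\ne0$ at all $z_j'$, and $F_K$ still satisfies (7) at $z_1',\dots,z'_{a_0}$.

By the triangular structure of (11), there are vectors $v_j\in\mathbb R^n$ such that $\Delta:=\sum_{j>a_0}w_jv_j$ satisfies $F_K+\Delta=R$ at $z_j'$ for all $j>a_0$. At the other points $z'_j$, the field $\Delta$ vanishes. Hence $F:=F_K+\Delta$ satisfies (7) on the new axis.

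*Step 6: conclusion.* By Lemma 4, for large $\kappa$ some solution of
$$
\dot x=F_K(x)+\Delta(x)+\kappa p(x)R(x)
$$
starts in $\mathcal L$ and leaves $\mathcal S$. The entries of $pR$ vanish at all $x^j$ and have degree at most $2D'+(n-1)c\le D$. Thus $\Delta+\kappa pR\in\mathcal V^n$, and this unsafe closed loop comes from a consistent system. Since $K$ was arbitrary, the data are not informative. $\square$

**Remark 2.** The constant in (8) cannot be dropped. Let $n=2$, $f=0$ and $\mathcal K=\{0\}$. The line $x_2=3$ cuts the crescent $\mathcal R:=\{x_1^2\le x_2\le2+x_1^2/2\}$ into a middle part and two horns. Let $\mathcal L$ be the closed left horn, and let $\mathcal S$ be the union of $\mathcal L$ and the closed middle part.

Every set $\mathcal I$ in (3) has arcs of both parabolas in its boundary, so $q$ is a multiple of
$$q_{\rm p}:=(x_2-x_1^2)(4+x_1^2-2x_2).$$
Degree 4 would force $\mathcal R\subseteq\mathcal I$, and $\mathcal I=\mathcal L$ works with degree 5. Hence $k^\star=5$.

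For $D\ge4$, take $N_4(D)$ noise-free samples that determine the drift on the parabolas. Add $D-4$ samples at distinct points $(\xi_i,3)$ with $\xi_i>2$, and use $u^j=0$ throughout. This makes $N_5(D)-1$ samples in total.

Every consistent drift vanishes on the parabolas. On the line, its second component is a constant multiple of $p:=q_{\rm p}\prod_i(x_1-\xi_i)$, so it has a single sign on both cuts. By Fact 2, $\mathcal L$ is invariant if this component is nonnegative there, and $\mathcal S$ is invariant if it is nonpositive. The data are therefore informative.

Yet no set between $\mathcal L$ and $\mathcal S$ is invariant for all consistent systems, because the flows of the fields $pe$, $e\in\mathbb R^2$, connect any two points of $\operatorname{int}\mathcal R$.

The lower bounds above already cover noisy data. For an upper bound with noise we need a margin, so we assume the strict condition used in [12]. Namely, for some $h\in\Pi$, $K\in\mathcal K$ and $\epsilon>0$,
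$$
\mathcal L\subseteq\{h\le0\}\subseteq\mathcal S,\qquad L_{F_K}h\le-\epsilon\ \text{ on }\mathcal M:=\{h=0\}. \tag{12}
$$

**Theorem 3** (Noisy data). In the setting of Section 3, assume (12) and let $k=\deg h$. There is $\bar\omega>0$ with the following property. For all $\gamma\in(0,1]$ and $D\ge D_0$, there are at most $N_k(\lfloor(1+\gamma)D\rfloor)$ states $x^j\in\mathcal M$ such that the data (2) with $u^j=K(x^j)$ are informative for every disturbance sequence, provided that $\omega\le\bar\omega\gamma^{2(n-1)}$.

*Proof.* The constants $c_1,c_2,c_3$ below depend only on $\mathcal M$, which is a compact smooth hypersurface by (12). Let $E:=\lfloor(1+\gamma)D\rfloor$. The restrictions of $\Pi_{\le E}$ to $\mathcal M$ form a space of dimension $T\le N_k(E)$.

Choose the $x^j\in\mathcal M$ to maximize the absolute value of the Vandermonde determinant of this space. By Cramer's rule, the associated Lagrange polynomials $\ell_j$ satisfy $|\ell_j|\le1$ on $\mathcal M$. Since $\ell_j(x^j)=1$ and $\ell_j(x^i)=0$ for $i\neq j$, Fact 3 shows that the $x^j$ are at least $c_1/E$ apart.

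Let $r$ be the diameter of $\mathcal M$, and let $\nu:=2\lfloor\gamma D/(2n)\rfloor+1$. Then $E/\nu\le4n/\gamma$. As $\nu$ is odd,
$$
\psi(t):=\Big(\frac{\sin(\nu\arcsin t)}{\nu t}\Big)^n
$$
is an even polynomial of degree $n(\nu-1)\le E-D$. It satisfies $\psi(0)=1$ and $|\psi(t)|\le\min\{1,(\nu t)^{-n}\}$ on $[0,1]$.

Let $G$ be the polynomial vector with entries $G_j(x):=\psi(|x-x^j|/r)\,\ell_j(x)$. For $\phi\in\Pi_{\le D}$ and $x\in\mathcal M$, interpolate the polynomial $\xi\mapsto\phi(\xi)\psi(|\xi-x|/r)$ and evaluate at $\xi=x$. This gives $\phi(x)=\sum_j\phi(x^j)G_j(x)$. In particular,
$$
\begin{bmatrix}Z(x)\\ W(x)K(x)\end{bmatrix}=\begin{bmatrix}Z_0\\ V_0\end{bmatrix}G(x)\qquad\text{on }\mathcal M. \tag{13}
$$

By the separation of the $x^j$, for each $i\ge0$ at most $c_2(2^i/\gamma)^{n-1}$ of them lie within distance $2^ir/\nu$ of $x$. Summing over dyadic shells gives, on $\mathcal M$,
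$$
|G(x)|_1\le\sum_{i\ge0}2^{-(i-1)n}\,c_2\,(2^i/\gamma)^{n-1}\le c_3\gamma^{1-n}.
$$

Choose $\bar\omega>0$ with $2c_3\sqrt{\bar\omega}\,\max_{\mathcal M}|\partial h/\partial x|<\epsilon$. By (2) and (13), $|X_1G-F_K|\le\sqrt\omega\,|G|_1$ on $\mathcal M$. Hence (12) gives
$$
\frac{\partial h}{\partial x}X_1G+\sqrt\omega\,\Big|\frac{\partial h}{\partial x}\Big|\,|G|_1<0\qquad\text{on }\mathcal M. \tag{14}
$$
By (13), the closed-loop field of any consistent system also differs from $X_1G$ by at most $\sqrt\omega\,|G|_1$ on $\mathcal M$. By (14), it points strictly into $\{h\le0\}$, which is therefore invariant. $\square$

**Remark 3.** Conditions (13) and (14) involve only the data, $h$, $K$ and $G$, and the last paragraph of the proof shows that they imply invariance. They are thus a counterpart of [12, Th. 1] that needs no rank condition. Identity (13) is the closed-loop parametrization of [7, 9], imposed only on the boundary of the invariant set.

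## 5 Example: car platooning

The platoon in [12, §5] is
$$
\dot x_i=u_i-\gamma_i-\beta_ix_i-\alpha_ix_i^2\quad(i=1,2),\qquad \dot x_3=x_1-x_2,
$$
where $x_1,x_2$ are the velocities and $x_3$ is the gap. Here $W=I$, and the safe set is
$$
\mathcal S=\{5+0.2x_2\le x_3\le10,\ \ 0\le x_1,x_2\le22.2\}.
$$
With $e:=x-(8.5,8.5,8)$, the initial set is $\mathcal L_\theta=\{\lambda\le\theta\}$, where $\lambda=0.02e_1^2+0.05e_2^2+e_3^2$.

The first constraint of $\mathcal S$ reads $0.2e_2-e_3\le1.3$, and the maximum of its left side on $\mathcal L_\theta$ is $\sqrt{1.8\,\theta}$. The other constraints are less restrictive. Hence $\mathcal L_\theta\subseteq\mathcal S$ exactly when $\theta\le169/180$.

Let $\mathcal K$ be a compact class of controllers of degree at most 2 that contains
$$
K_1=\gamma_1+\beta_1x_1+\alpha_1x_1^2-e_1-50e_3,\qquad K_2=\gamma_2+\beta_2x_2+\alpha_2x_2^2-e_2+20e_3 .
$$
Under this controller, $\dot\lambda=-0.04e_1^2-0.1e_2^2\le0$. Thus $k^\star=2$ for all $\theta\in(0,169/180]$, and Theorem 1 gives
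$$
T^\star(D)=N_2(D)=(D+1)^2\qquad\text{for all }D\ge2 .
$$
Table 1 compares this number with the lower bound for random states and with the number needed for full row rank. These counts concern the complete dictionary. Physical knowledge of which monomials occur, as used in the simulations of [12], can reduce them.

| $D$ | Least number for safety | Lower bound for random states | Full row rank of $\begin{bmatrix}Z_0\\ V_0\end{bmatrix}$ |
|---|---|---|---|
| 4 | 25 | 31 | 37 |
| 8 | 81 | 157 | 167 |
| 16 | 289 | 953 | 971 |

*Table 1. Numbers of noise-free data points for the platoon.*

To handle noise, let $\theta<\theta'<169/180$ and $v:=e_1-e_2$, and set $h:=\lambda+\mu e_3v-\theta'$. Then
$$
\dot h=-0.04e_1^2-0.1e_2^2+\mu\,(v^2-e_3v-70e_3^2).
$$
For small $\mu>0$, this quadratic form is negative definite and $\mathcal L_\theta\subseteq\{h\le0\}\subseteq\mathcal S$. So (12) holds with $k=2$. By Theorem 3, at most $((1+\gamma)D+1)^2$ data points suffice whenever the disturbance bound $\sqrt\omega$ is below a fixed multiple of $\gamma^2$.

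## 6 Conclusions

For a fixed system, the complete dictionary and a compact class of polynomial controllers, we determined the least number of freely placed, noise-free data points that guarantee safety, up to an additive constant, whenever an algebraic barrier exists. This number is the dimension of the polynomials of degree at most $D$ modulo a barrier polynomial of least degree. The saving over identification is a factor of order $D$. It survives small noise when the barrier is strict, and it is lost when the states are drawn from a density.

We have not determined the growth rate of $T^\star(D)$ when no algebraic barrier exists. The effects of errors in the sampled states and of controllers that become unbounded near the boundary also remain open.

## References

[1] R. J. Berman and J. Ortega-Cerdà. Sampling of real multivariate polynomials and pluripotential theory. arXiv:1509.00956.

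[2] A. Bigatti, A. V. Geramita, and J. C. Migliore. Geometric consequences of extremal behavior in a theorem of Macaulay. *Trans. Amer. Math. Soc.*, 346, 1994.

[3] A. Bisoffi, C. De Persis, and P. Tesi. Data-based guarantees of set invariance properties. arXiv:1911.12293.

[4] F. Blanchini. Set invariance in control. *Automatica*, 35, 1999.

[5] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[6] L. Bos, N. Levenberg, P. Milman, and B. A. Taylor. Tangential Markov inequalities characterize algebraic submanifolds of $\mathbb R^N$. *Indiana Univ. Math. J.*, 44, 1995.

[7] C. De Persis and P. Tesi. Formulas for data-driven control: Stabilization, optimality, and robustness. *IEEE Trans. Automat. Control*, 65, 2020.

[8] H. Federer. *Geometric Measure Theory*. Springer, 1969.

[9] M. Guo, C. De Persis, and P. Tesi. Data-driven stabilization of nonlinear polynomial systems with noisy data. *IEEE Trans. Automat. Control*, 67, 2022.

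[10] L. Guth. *Polynomial Methods in Combinatorics*. American Mathematical Society, 2016.

[11] T. Kaminaga and H. Sasahara. Data informativity under data perturbation. arXiv:2505.01641.

[12] A. Luppi, A. Bisoffi, C. De Persis, and P. Tesi. Data-driven design of safe control for polynomial systems. arXiv:2112.12664.

[13] J. Marzo and J. Ortega-Cerdà. Equidistribution of the Fekete points on the sphere. arXiv:0808.1202.

[14] P.-F. Massiani, S. Heim, and S. Trimpe. On exploration requirements for learning safety constraints. arXiv:2105.08143.

[15] A. Nejati, B. Zhong, M. Caccamo, and M. Zamani. Data-driven controller synthesis of unknown nonlinear polynomial systems via control barrier certificates. In *Learning for Dynamics and Control*, 2022.

[16] B. Samari, A. Abate, A. Girard, M. Zamani, A. Nejati, and A. Lavaei. Data-driven formal methods for complex dynamical systems: A survey. arXiv:2607.27908.

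[17] A. Sasfi, F. Dörfler, I. Markovsky, and J. Eising. Data-driven control of polynomial systems using implicit methods. arXiv:2611.24600.

[18] A. Tiwari and G. Khanna. Series of abstractions for hybrid automata. In *Hybrid Systems: Computation and Control*, 2002.

[19] H. J. van Waarde, J. Eising, H. L. Trentelman, and M. K. Camlibel. Data informativity: A new perspective on data-driven analysis and control. *IEEE Trans. Automat. Control*, 65, 2020.
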